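# On Spanning Trees with a Fixed Number of Objectives: Max-Ordering in Time Sublinear in the Shortest Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-ordering problem asks for a matroid basis whose largest objective value is as small as possible. The classical exact method ranks the bases by a convex combination of the objectives until it reaches the optimal value. Let $K^*$ be the number of bases up to that value, ties included, for the best combination. For spanning trees of an arbitrary graph, a fixed number of objectives and fixed $\varepsilon>0$, we solve the problem deterministically in time $(K^*)^{3/4+\varepsilon}$ times a polynomial in the binary input length. The best combination need not be known. Corresponding bounds hold for budget constraints and for testing pareto optimality. For uniform matroids we obtain the exponent $1/2+\varepsilon$. For matroids given by an independence oracle, a randomized algorithm achieves the exponent $1$, and no smaller exponent is possible.

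## 1 Introduction

Let $\mathcal M$ be a matroid on $E=\{1,\dots,m\}$, $m\ge2$, with set of bases $\mathcal B$. Each element has nonnegative integer weights $w_1(e),\dots,w_Q(e)$, written in binary. Weights of sets are obtained by summation. We put
$$f(B)=(w_1(B),\dots,w_Q(B)),\qquad g(B)=\max_q w_q(B),\qquad U=1+\sum_{q,e}w_q(e).$$
Vectors are compared componentwise, and $L$ is the input length. A basis is a *pareto basis* if its objective vector is minimal in $f(\mathcal B)$.

Two problems from Ehrgott [9] are studied:

1. Max-Ordering Matroid Optimization (MOMO): find a basis attaining $g^*=\min_{B\in\mathcal B}g(B)$.
2. Multi Criteria Matroid Optimization (MCMO), decision version: given $z\in\mathbb Z^Q$, find a basis with $f(B)\le z$ or report that there is none. If there is one, $z$ is called *feasible*.

Both are NP-hard for $Q=2$, for uniform as well as for graphic matroids; see [9].

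The ranking method of [16] and [9] chooses $\lambda\ge0$ with $\sum_q\lambda_q=1$ and lists bases $B_1,B_2,\dots$ by nondecreasing $\lambda\cdot f(B)$. Because $\lambda\cdot f(B)\le g(B)$, the best listed basis solves MOMO once all bases are listed or
$$\min_{i\le N}g(B_i)\le\lambda\cdot f(B_N).\tag{1}$$

**Definition 1** For $\lambda\ge0$, $\lambda\neq0$, let $K(\lambda,z)$ be the number of bases with $\lambda\cdot f(B)\le\lambda\cdot z$. Put
$$K(z)=\max\{1,\ \min_\lambda K(\lambda,z)\},\qquad z^*=(g^*,\dots,g^*),\qquad K^*=K(z^*).$$

The function $K(z)$ is nondecreasing. The ranking method lists all bases with $\lambda\cdot f(B)<g^*$, and at most $K(\lambda,z^*)+1$ bases altogether. So, up to ties, $K^*$ is the length of the shortest ranking. Ties have to be counted: in the NP-hard instances of [9] the sum $w_1+w_2$ is constant, and for $\lambda=(\frac12,\frac12)$ no basis lies strictly below $g^*$.

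**Theorem 1** *Fix $Q$ and $\varepsilon>0$. For the spanning trees of a given connected graph there are deterministic algorithms which solve*

1. *the decision version of MCMO in time $K(z)^{3/4+\varepsilon}L^{O(1)}$,*
2. *MOMO in time $(K^*)^{3/4+\varepsilon}L^{O(1)}$.*

*For uniform matroids the same holds with $1/2$ in place of $3/4$. The degree of the polynomial depends on $Q$ and $\varepsilon$.*

The partition matroids of [9] are graphic, so all three classes considered there are covered. In particular, on every graph with $\tau$ spanning trees both problems can be solved in time $\tau^{3/4+\varepsilon}L^{O(1)}$. The result is asymptotic: the degree of the polynomial is large, and the space used is comparable to the time.

Ranking is a standard way to close a duality gap. It is used for side constraints in [17], for max-ordering in [10] and for pareto optimal trees in [22]. Spanning trees can be ranked quickly [12], but any ranking spends at least one step on each tree it lists. The algorithms of [1], [2] and [11] exploit small weights or allow an error. Used as exact methods, they have time bounds at least exponential in the bit length of the weights. We know of no earlier bound $(K^*)^{1-\delta}L^{O(1)}$, or even $\tau^{1-\delta}L^{O(1)}$, valid for all graphs.

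Our algorithm meets in the middle, as Horowitz and Sahni [18] do for knapsack problems. Cutting a solution at a few vertices and matching the halves is familiar from subgraph counting [4], [13]. The new step is Proposition 3, which bounds the number of halves needed in terms of a probability distribution on the spanning trees of the given graph.

Some restriction on the matroid is necessary.

**Theorem 2** *For matroids given by an independence oracle, with $Q$ part of the input, MOMO is solved by a randomized algorithm which is always correct and has expected running time $K^*L^{O(1)}$.*

**Proposition 1** *For no $\delta>0$ is there an algorithm which solves MOMO for all matroids and $Q=2$, with success probability $2/3$, using an expected number of $(K^*)^{1-\delta}L^{O(1)}$ oracle calls.*

The proof uses the hidden basis technique of Doron-Arad, Kulik and Shachnai [8].

**Proof:** Let $m=2r\ge4$. Choose $s$ so that the family $\mathcal S$ of $r$-subsets of $E$ with sum $s$ has at least $\binom mr/m^2$ members. No two of them differ by a single exchange. Hence, for each $A\in\mathcal S$, the $r$-sets outside $\mathcal S\setminus\{A\}$ are the bases of a sparse paving matroid, in which all smaller sets are independent. With $w_1(i)=r(m+i)-s$ and $w_2(i)=r(m-i)+s$ we get
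$$g(B)=r^2m+r\,\Big|\sum_{i\in B}i-s\Big|.$$
So $A$ is the only optimal basis. An oracle call on a set outside $\mathcal S$ gives no information about $A$, and a call on a member of $\mathcal S$ only tells whether it equals $A$. Thus $\Omega(|\mathcal S|)$ calls are needed for some $A$. But $K^*\le\binom mr$ and $L=m^{O(1)}$. □

Theorem 2 is proved in Section 2. Section 3 replaces the best ranking by a distribution on the bases which can be found in polynomial time. Section 4 splits a spanning tree into two halves, each much more likely than the whole. Section 5 joins the halves and proves Theorem 1.

## 2 Max-ordering for Arbitrary Matroids

A natural choice of $\lambda$ is the one maximizing the lower bound $\min_B\lambda\cdot f(B)$. It can be very poor.

**Example 1** Take a partition matroid with $p+1$ classes of two elements. The first class has weights $(0,4p)$ and $(3p,p)$. Every other class has weights $(3p,3p)$ and $(0,6p+1)$. Then $g^*=3p^2+3p$. The best lower bound is $3p^2+2p$, attained only by $\lambda=(\frac12,\frac12)$. For this $\lambda$ all $2^{p+1}$ bases lie strictly below $g^*$. However, $K((0,1),z^*)=1$.

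**Lemma 1** *For $z\in\{0,\dots,U\}^Q$, the minimum of $K(\lambda,z)$ is attained by an integer vector with entries at most $Q!\,U^Q$.*

**Proof:** Let $\lambda'$ be a minimizer. Consider the system consisting of $x\ge0$, $\sum_qx_q\ge1$, and
$$x\cdot(f(B)-z)\ge1\quad\text{for all $B$ with }\lambda'\cdot(f(B)-z)>0 .$$
A large multiple of $\lambda'$ is a solution, and every solution is a minimizer. The solution set has a vertex. Multiply it by the absolute value of the determinant of a defining subsystem. By Cramer's rule this gives the required vector. □

**Proof of Theorem 2:** Let $\lambda^*$ be the vector of Lemma 1 for $z^*$, scaled to have sum $1$. Its encoding length has a known polynomial bound. Given such a bound and a separation oracle, the ellipsoid method finds a point of a nonempty rational polyhedron in oracle-polynomial time [14, Theorem 6.4.1]. We apply it to the one-point polyhedron $\{\lambda^*\}$. Let $s=L^{O(1)}$ bound the number of oracle calls. As in sampling methods for linear programming [7], the constraints will be chosen at random.

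Fix $N$. If the query $\lambda$ violates $\lambda\ge0$ or $\sum_q\lambda_q=1$, return the violated inequality. Otherwise rank $N$ bases for $\lambda$. If the bases are exhausted or (1) holds, stop with an optimal basis.

If we do not stop, then $\lambda\cdot f(B_N)\le g^*$. For otherwise an optimal basis would have been listed, and (1) would hold. Choose a listed basis $B$ uniformly at random. With probability at least $1-K^*/N$,
$$\lambda^*\cdot f(B)>g^*\ge\lambda\cdot f(B).$$
We return $-f(B)$, which in this event separates $\lambda$ from $\lambda^*$.

When the ellipsoid method outputs a convex combination, we rank $N$ bases for it as well and apply the same stopping test. The attempt is abandoned if this does not stop the algorithm, or if the method exceeds its time bound.

Suppose $N>K^*$ and all answers are valid. Then we either stop early or reach $\lambda^*$, where the ranking stops. Hence an attempt fails with probability at most $sK^*/N$. It costs $NL^{O(1)}$ by [15]. Independent attempts with $N=1,2,4,\dots$ therefore have expected total cost at most
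$$L^{O(1)}\sum_{i\ge0}2^i\prod_{j<i}\min\{1,sK^*2^{-j}\}=K^*L^{O(1)}.\qquad\square$$

## 3 Ranking and Random Bases

From here on $\mathcal M$ is uniform or graphic. In the graphic case $G=(V,E)$ is connected and may have parallel edges. We may assume that it has no loops and is not a tree, so $|V|\le m$. We also take $\varepsilon\le1$ rational.

**Definition 2** For $h:E\to\mathbb R$ let
$$Z(h)=\sum_{B\in\mathcal B}\exp(-h(B)),\qquad \mu_h(B)=\exp(-h(B))/Z(h).$$
We write $\mu$ when $h$ is understood.

Let $T$ be a rooted spanning tree. The edges outside $T$ are its *chords*. Let $\pi(u)\in\{0,1\}^T$ be the incidence vector of the path from the root to $u$. Define a matrix $D$, with rows $a\in T$ and a column for each chord $e=uv$, by
$$D_{ae}=(\pi(u)-\pi(v))_a\,\exp\big((h(a)-h(e))/2\big).$$
Without the exponential factors this is a network matrix. Its square submatrix with rows $X$ and columns $Y$ has determinant $\pm1$ if $(T\setminus X)\cup Y$ is a spanning tree, and $0$ otherwise [20].

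For arbitrary $X\subseteq T$ and $Y\subseteq E\setminus T$, put $\psi(X,Y)=\ln\det(I+D_{XY}^{\top}D_{XY})$. By the Cauchy–Binet formula this determinant is the sum of the squares of all minors of $D_{XY}$. Therefore
$$\mu\{T':\ T\setminus T'\subseteq X,\ T'\setminus T\subseteq Y\}=\mu(T)\exp\psi(X,Y).\tag{2}$$

**Lemma 2** *For rational $h$, the number $\ln Z(h)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length. The same holds for the logarithm of the probability that a random basis contains one given set and avoids another, unless this probability is zero. That case can be recognized in polynomial time.*

**Proof:** For a graph let $T$ be a minimum spanning tree for $h$. By (2), $Z(h)=\exp(-h(T))\det(I+D^\top D)$. The entries of $D$ have absolute value at most $1$, and the determinant is at least $1$. So it is enough to compute the entries to $b+O(m\log m)$ binary places.

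For a uniform matroid let $T$ be a minimum basis. Choose $t$ between the weights inside $T$ and those outside. Then $Z(h)=\exp(-h(T))\sum_js_js_j'$, where $s_j$ and $s'_j$ are the elementary symmetric functions of $\exp(h(e)-t)$, $e\in T$, and of $\exp(t-h(e))$, $e\notin T$. All arguments are at most $1$ and the sum is at least $1$, so the same precision suffices.

The second assertion follows by contracting and deleting the given sets. □

**Lemma 3** *Let $B$ have distribution $\mu_h$, and let $h_{\min}$ be the least weight of a basis. Then*
$$\operatorname{Var}h(B)\le 6\ln m\cdot(\mathbb E\,h(B)-h_{\min})+1 .$$

**Proof:** For graphic and uniform matroids $\mu_h$ is strongly Rayleigh [5]. We use two consequences of this. The events $e\in B$ and $e'\in B$ have covariance $-\gamma_{ee'}\le0$ for $e\ne e'$. And for each $S\subseteq E$, the number $|B\cap S|$ is distributed as a sum of independent Bernoulli variables.

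Since $|B|$ is constant, the covariance matrix has zero row sums. Hence, for every $x:E\to\mathbb R$,
$$\operatorname{Var}x(B)=\sum_{e<e'}\gamma_{ee'}(x(e)-x(e'))^2.\tag{3}$$

We also have
$$\gamma_{ee'}\le\exp(-|h(e)-h(e')|).\tag{4}$$
For graphs, use the conductances $\exp(-h(e))$. The transfer current theorem and reciprocity [19, Chapters 2 and 4] give $\gamma_{ee'}=i^2\exp(h(e)-h(e'))$. Here $i\in[-1,1]$ is the current through $e$ when a unit current flows between the ends of $e'$. For uniform matroids, exchanging $e'$ for $e$ gives
$$\gamma_{ee'}\le\mu\{e'\in B,\ e\notin B\}\le\exp(h(e)-h(e')).$$
In both cases (4) follows by symmetry.

Apply (3) to $h$. As $d^2\exp(-d)\le3\exp(-d/2)$ for $d\ge0$, the pairs with $|h(e)-h(e')|>6\ln m$ contribute at most $\frac{m^2}2\cdot3m^{-3}\le1$. It remains to show that
$$\sum_{e<e'}\gamma_{ee'}|h(e)-h(e')|\le\mathbb E\,h(B)-h_{\min}.$$
Let $E_s=\{e:h(e)\le s\}$ have rank $r_s$, and let $N_s=|B\cap E_s|$. By (3), the left side equals $\int\operatorname{Var}N_s\,ds$. At most $r_s$ of the Bernoulli summands of $N_s$ have positive mean, so $\operatorname{Var}N_s\le r_s-\mathbb EN_s$. A greedy basis has exactly $r_s$ elements in $E_s$ for every $s$. Thus $\int(r_s-N_s)\,ds=h(B)-h_{\min}$, and the claim follows. □

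We now choose $h$ by solving a convex program. It is the dual of a maximum entropy problem of the kind studied in [21]. Lemma 3 shows that its value is almost as good as the best ranking.

**Proposition 2** *Given $z\in\{0,\dots,U\}^Q$, one can compute in polynomial time rational weights $h$ and a positive integer*
$$\kappa(z)\le K(z)^{1+\varepsilon}m^{O(1/\varepsilon)}$$
*such that every basis with $f(B)\le z$ satisfies $\mu_h(B)\ge1/\kappa(z)$.*

**Proof:** Consider the convex function
$$\varphi(\theta)=\ln\sum_{B\in\mathcal B}\exp\big(\theta\cdot(z-f(B))\big)$$
on the box $[0,\,m\,Q!\,U^Q]^Q$. It is $QU$-Lipschitz, and Lemma 2 evaluates it to any precision. So the ellipsoid method finds in polynomial time a rational $\theta$ in the box whose value is within $1$ of the minimum [14, Theorem 4.3.13].

Let $h(e)=\sum_q\theta_qw_q(e)$. If $f(B)\le z$, then $\mu_h(B)\ge\exp(-\varphi(\theta))$. Let $\kappa(z)$ be an integer upper bound for $\max\{1,\exp\varphi(\theta)\}$, accurate to a constant factor. It has $O(m)$ digits because $\varphi(0)\le m$. We have to prove
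$$\min\varphi\le(1+\varepsilon)\ln K(z)+O(\varepsilon^{-1}\ln m).\tag{5}$$

Take the integer vector $\lambda$ of Lemma 1 and consider the points $\beta\lambda$, $0\le\beta\le m$, of the box. Call $B$ *light* if $\lambda\cdot f(B)\le\lambda\cdot z$. At $\beta=m$ the other bases together contribute at most $2^m\exp(-m)\le1$ to the sum defining $\varphi$. This proves (5) if no basis is light. If some basis is light, it shows that the light bases have probability at least $\frac12$ at $\beta=m$. If the same is true at $\beta=0$, then $\varphi(0)\le\ln(2K(z))$ and we are done.

In the remaining case choose $\beta>0$ for which this probability is exactly $\frac12$. Work with the distribution for the weights $h'=\beta\sum_q\lambda_qw_q$, and put
$$t=\beta\lambda\cdot z,\qquad \phi=\varphi(\beta\lambda)=t+\ln Z(h'),\qquad \sigma^2=\operatorname{Var}h'(B).$$
By Chebyshev's inequality, $h'(B)$ lies within $2\sigma$ of its mean with probability at least $\frac34$. This interval thus contains values on both sides of $t$, so it contains $t$. The light bases in it have total probability at least $\frac14$. Each has weight at least $t-4\sigma$, and hence probability at most $\exp(4\sigma-\phi)$. Consequently
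$$\phi\le\ln(4K(z))+4\sigma .\tag{6}$$

Furthermore $\phi\ge t-h'_{\min}\ge0$, so $\mathbb E\,h'(B)-h'_{\min}\le\phi+2\sigma$. With $a=6\ln m$, Lemma 3 gives $\sigma^2\le a\phi+2a\sigma+1$, and therefore $\sigma\le\sqrt{a\phi}+2a+1$. Insert this into (6), and use $4\sqrt{a\phi}\le\delta\phi+4a/\delta$ with $\delta=\varepsilon/(1+\varepsilon)$. This yields (5). □

## 4 Splitting a Spanning Tree

In this section $\mathcal M$ is graphic and $h$ is fixed. Put $k=\lceil16/\varepsilon^2\rceil$ and $\ell=10\ln m$.

**Definition 3**

1. A spanning tree $T$ is *stable* if $\mu(T')\le m^8\mu(T)$ for each spanning tree $T'$ obtained from it by one exchange.
2. A *scheme* $(W,R,J_1,J_2)$ consists of a nonempty set $W$ of at most $k$ vertices, a set $R$ of at most $k$ edges, a union $J_1$ of at most $k$ intervals of $E=\{1,\dots,m\}$, and $J_2=E\setminus J_1$.
3. For $i=1,2$, *exploration $i$* of a scheme is the following procedure, applied to an unknown spanning tree $B$. Start with $S=F=\emptyset$. An edge not yet examined is *due* if it meets $S$, or if it belongs to $J_i$ and meets $W$. While some edge is due, ask whether the smallest one lies in $B$. If it lies in $B\setminus R$, add it to $F$ and add its ends outside $W$ to $S$. Finally output $(S,F)$.

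There are $m^{O(k)}$ schemes. In every output, $F$ is a forest on $S\cup W$. A *run* of a procedure is its complete sequence of questions and answers. The probability of a run is the $\mu$-measure of the set of bases producing it.

**Lemma 4** *Let $T$ be stable and $H=-\ln\mu(T)$. Then $1+\|D\|^2\le m^{10}$. Moreover, the chords have weights $y(e)\in[0,\ell]$ with sum $H$ such that $\psi(T,Y)\ge y(Y)$ for every set $Y$ of chords.*

**Proof:** A nonzero $D_{ae}^2$ is the factor by which $\mu$ changes when $a$ is exchanged for $e$. It is therefore at most $m^8$. As $D$ has at most $m^2/4$ entries, the norm bound follows.

Let $d_e$ be the column of $e$, and define
$$y(e)=\ln\Big(1+d_e^\top\Big(I+\sum_{e'<e}d_{e'}d_{e'}^\top\Big)^{-1}d_e\Big),$$
where $e'$ ranges over chords. Clearly $0\le y(e)\le\ell$. We have $\psi(T,Y)=\ln\det(I+\sum_{e\in Y}d_ed_e^\top)$. By the matrix determinant lemma, this is the sum over $e\in Y$ of the expression defining $y(e)$, with $e'$ restricted to $Y$. The restriction can only increase the inverse in the positive semidefinite order. So $\psi(T,Y)\ge y(Y)$, with equality for $Y=E\setminus T$. By (2), $\psi(T,E\setminus T)=H$. □

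Thus $H$ can be distributed over the chords. An exploration of one half of $T$ does not examine chords with both ends in the other half. For a suitable split these chords carry about a quarter of $H$.

**Proposition 3** *For each stable spanning tree $T$ there is a scheme whose explorations, applied to $T$, have the following properties.*

1. *Their outputs $(S_1,F_1)$ and $(S_2,F_2)$ satisfy $V=W\cup S_1\cup S_2$ and $T=R\cup F_1\cup F_2$, both unions being disjoint.*
2. *Each of the two runs has probability at least $\mu(T)^{3/4+\varepsilon}m^{-20k}$.*

**Proof:** Root $T$, and take $H$ and $y$ from Lemma 4.

*Choice of $W$ and $R$.* Give each vertex the total $y$-weight of the chords at it. These vertex weights sum to $2H$. As long as possible, choose a lowest vertex whose remaining subtree has weight greater than $2H/k$, put it into $W$, and remove that subtree. This happens at most $k-1$ times. Add the root to $W$. Every component of $T-W$ now has weight at most $2H/k$.

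Let $R$ consist of the edges joining the non-root vertices of $W$ to their parents. Each component of $T-W$ is joined to its parent in $W$ by one edge, its *stem*. We call the component together with this edge a *branch*. The branches partition the vertex set $V\setminus W$ and the edge set $T\setminus R$. The stems are exactly the edges of $T\setminus R$ that meet $W$.

*Choice of $J_1$ and $J_2$.* Give each end of a chord $e$ an *address* in $E$. If the end lies in $W$, its address is $e$. Otherwise its address is the stem of the branch containing it. The *load* of an address is the sum of $y(e)$ over all chord ends having that address. The total load is $2H$. A stem has load at most $2H/k$, and any other address has load at most $2\ell$.

Scan $1,\dots,m$, closing an interval whenever its load exceeds $2H/k$. This divides $E$ into at most $k$ intervals. Their loads $b_j$ are at most $b=4H/k+2\ell$. Assign each interval independently and uniformly to $J_1$ or $J_2$. Let $Y_i$ be the set of chords with both addresses in $J_i$. Then $\mathbb E\,y(Y_i)\ge H/4$.

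Reassigning interval $j$ changes $y(Y_i)$ by at most $b_j$. The bounded differences form of the Efron–Stein inequality [6, Chapter 3] gives
$$\operatorname{Var}y(Y_i)\le\tfrac14\sum_jb_j^2\le\tfrac12bH .$$
By Chebyshev's inequality, $y(Y_i)<H/4-\sqrt{2bH}$ has probability at most $\frac14$ for each $i$. Also
$$\sqrt{2bH}\le H\sqrt{8/k}+2\sqrt{\ell H}\le H\sqrt{8/k}+H/k+k\ell\le\varepsilon H+k\ell .$$
We can therefore fix an assignment with
$$y(Y_i)\ge(\tfrac14-\varepsilon)H-k\ell\qquad(i=1,2).\tag{7}$$

*The runs on $T$.* Exploration $i$ finds the stems in $J_i$ and the whole of their branches. It enters no other branch. This proves the first assertion.

For the second it suffices, by symmetry, to treat exploration 1. No edge of $F_2\cup Y_2$ meets $S_1$, and those which meet $W$ belong to $J_2$. So none of these edges is examined. Every spanning tree that differs from $T$ only in $F_2\cup Y_2$ thus produces the same run. By (2), the run has probability at least
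$$\exp(-H+\psi(F_2,Y_2)).\tag{8}$$

It remains to compare $\psi(F_2,Y_2)$ with $\psi(T,Y_2)$. Divide $D_{TY_2}$ into the matrix $A$ of its rows in $F_2$ and the matrix $C$ of its other rows. Each end $u$ of a chord in $Y_2$ lies in $W\cup S_2$. If $u\in S_2$, then outside $F_2$ the vector $\pi(u)$ agrees with $\pi(v)$, where $v\in W$ is the upper end of the stem of its branch. Hence, apart from the scaling of the rows, every column of $C$ is a linear combination of the restrictions of the vectors $\pi(v)$, $v\in W$. It follows that $C$ has rank at most $k$.

Put $M=I+A^\top A$. Since $M\succeq I$,
$$\frac{\det(M+C^\top C)}{\det M}=\det\big(I+M^{-1/2}C^\top CM^{-1/2}\big)\le(1+\|D\|^2)^k\le\exp(k\ell).$$
Together with Lemma 4 and (7) this gives
$$\psi(F_2,Y_2)\ge\psi(T,Y_2)-k\ell\ge(\tfrac14-\varepsilon)H-2k\ell .$$
Substitution into (8) completes the proof. □

## 5 Multi Criteria and Max-ordering Optimization

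We need two subroutines. The first solves the *pair problem*: given two lists with $N$ vectors of $\mathbb Z^Q$ in total and a vector $z'$, find one vector from each list with sum at most $z'$, if possible. Orthogonal range searching does this with $O(N\log^QN)$ operations for fixed $Q$ [3]. Below, $\log N=O(m)$. The second subroutine lists likely runs.

**Lemma 5** *Suppose a deterministic polynomial time procedure asks whether elements belong to an unknown basis, asking about no element twice. For rational $h$ and $0<p\le1$, one can list at most $4/p$ of its runs, including all runs of probability at least $p$, in time $1/p$ times a polynomial in the input length.*

**Proof:** Extend the sequences of answers one answer at a time. Estimate each probability within a factor $2$ by Lemma 2, and discard a sequence if its estimate is below $p/2$. No run of probability at least $p$ is lost. Every retained sequence has probability at least $p/4$. Distinct sequences of the same length describe disjoint events, and so do distinct complete runs. Hence at most $4/p$ sequences of each length, and at most $4/p$ complete runs, are retained. □

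**Proposition 4** *Fix $Q$ and $\varepsilon$. Given a graph, rational $h$, a positive integer $\kappa$ and a vector $z$, one can find a spanning tree with $f(B)\le z$ whenever there is such a tree with $\mu_h(B)\ge1/\kappa$. The algorithm never returns a wrong tree. Its running time is $\kappa^{3/4+\varepsilon}$ times a polynomial in the input length.*

**Proof:** Go through all integers $j\ge0$ with $m^{8j}\le\kappa$, all $X,Y\subseteq E$ with $|X|=|Y|\le j$, and all schemes. Apply Lemma 5 to both explorations with
$$p_j=(m^{8j}/\kappa)^{3/4+\varepsilon}m^{-20k},$$
rounded down to a power of $2$. Search the two lists for outputs $(S_1,F_1)$ and $(S_2,F_2)$ such that $S_1,S_2$ partition $V\setminus W$ and
$$(F_1\setminus X)+(F_2\setminus X)+(R\setminus X)+Y\tag{9}$$
is a spanning tree with objective vector at most $z$. Here (9) is a union of multisets, so a repeated edge forms a cycle.

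*Correctness.* Let $f(B)\le z$ and $\mu(B)\ge1/\kappa$. Starting from $B$, make exchanges that multiply $\mu$ by more than $m^8$ for as long as possible. After some number $j$ of exchanges we reach a stable tree $T$ with $1\ge\mu(T)\ge m^{8j}/\kappa$. Take $X=T\setminus B$, $Y=B\setminus T$ and the scheme of Proposition 3 for $T$. Both runs on $T$ are listed, and (9) equals $B$.

*The search.* Let $P$ consist of $W$ and the ends of the edges in $R\cup Y$. Then $|P|\le3k+2j$. When $S_1$ and $S_2$ are disjoint, different terms of (9) meet only in $P$. Discard an output $(S,F)$ if some component of the forest $(S\cup W,F\setminus X)$ misses $P$, since that component would be isolated in (9). Otherwise define its *type* to be the partition of $P\cap(S\cup W)$ given by these components. For fixed $S$ there are at most $m^{3k+2j}$ types.

Replacing a component by any tree on its vertices in $P$ affects neither connectedness nor acyclicity of (9). So, for given $S_1$ and $S_2$, whether (9) is a spanning tree depends only on the two types.

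Sort each list into groups with equal $S$ and equal type. For each pair of groups with complementary vertex sets, test one pair of representatives. If they give a spanning tree, solve the pair problem for the vectors $f(F_i\setminus X)$ of the two groups, with $z'=z-f(R\setminus X)-f(Y)$. Each list entry takes part in at most $m^{3k+2j}$ such problems.

*Running time.* For given $j$ there are at most $2m^{2j}$ pairs $(X,Y)$. Up to polynomial factors, including $m^{O(k)}$, the total time is
$$\sum_jm^{4j}(\kappa m^{-8j})^{3/4+\varepsilon}\le\kappa^{3/4+\varepsilon}\sum_jm^{-2j}\le2\kappa^{3/4+\varepsilon}.\qquad\square$$

**Proposition 5** *For uniform matroids, Proposition 4 holds with $\kappa^{1/2}$ in place of $\kappa^{3/4+\varepsilon}$.*

**Proof:** Let $r$ be the rank and let $\mu(B)\ge1/\kappa$. Let $p_i$ be the probability that a random basis agrees with $B$ on $\{1,\dots,i\}$. Take the largest $i\in\{0,\dots,m-1\}$ with $p_i\ge\kappa^{-1/2}$. Then $\mu(B)/p_{i+1}\ge\kappa^{-1/2}$, because either $p_{i+1}<\kappa^{-1/2}$ or $p_{i+1}=\mu(B)$. This quotient is the probability of $B'=B\cap\{i+2,\dots,m\}$ in the uniform matroid of rank $|B'|$ on $\{i+2,\dots,m\}$.

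For every $i$ and every $r'$, use Lemma 5 with $p=\kappa^{-1/2}$ to list the likely intersections with $\{1,\dots,i\}$ and the likely $r'$-subsets of $\{i+2,\dots,m\}$. Extend the sets of the first list to size $r-r'$ by adding $i+1$ where necessary, and discard those for which this is impossible. Any two sets from the two lists now form a basis, and $B$ occurs for some $i$ and $r'$. Solve the pair problem in each case. □

Let $\alpha=3/4$ for graphic and $\alpha=1/2$ for uniform matroids. Apply Proposition 2, followed by Proposition 4 or 5. This decides the feasibility of $z\in\{0,\dots,U\}^Q$ in time
$$\kappa(z)^{\alpha+\varepsilon}L^{O(1)}\le K(z)^{\alpha+3\varepsilon}L^{O(1)}.\tag{10}$$
An ordinary binary search for the optimal value could test a vector for which $K(z)$ is much larger than $K^*$. We avoid this by computing $\kappa(z)$ first.

**Lemma 6** *Let $z(0)\le z(1)\le\dots\le z(U)$ be vectors in $\{0,\dots,U\}^Q$, each computable in polynomial time, with $z(U)$ feasible. The least $c^*$ for which $z(c^*)$ is feasible, and a corresponding basis, can be found in time $K(z(c^*))^{\alpha+3\varepsilon}L^{O(1)}$.*

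**Proof:** For $N=1,2,4,\dots$ proceed as follows. Call $c$ *low* if $\kappa(z(c))\le N$ and $z(c)$ is infeasible. This can be tested in time $N^{\alpha+\varepsilon}L^{O(1)}$. Declare $-1$ to be low, and note that $U$ is not low. Bisection, keeping one low and one non-low endpoint, finds a non-low $c$ such that $c-1$ is low. In particular $c\le c^*$.

If $\kappa(z(c))\le N$, then $z(c)$ is feasible. So $c=c^*$, and we compute a basis and stop. Otherwise we double $N$. Since $K(z(c))\le K(z(c^*))$, Proposition 2 shows that we stop with $N\le K(z(c^*))^{1+\varepsilon}m^{O(1/\varepsilon)}$. □

**Proof of Theorem 1:** Use $\varepsilon/3$ in place of $\varepsilon$. A vector $z$ with a negative component is infeasible. Components greater than $U$ may be replaced by $U$, which preserves feasibility and does not increase $K(z)$. So (10) gives the first part. The second part is Lemma 6 with $z(c)=(c,\dots,c)$. □

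**Corollary 1** *Fix $Q$ and $\varepsilon>0$, and let $\mathcal M$ be graphic or uniform, with $\alpha$ as above.*

1. *If the problem $\min\{w_1(B):w_q(B)\le b_q,\ q=2,\dots,Q\}$ with integer budgets is feasible and has value $c^*$, it can be solved in time $K(c^*,b_2,\dots,b_Q)^{\alpha+\varepsilon}L^{O(1)}$.*
2. *Whether a given basis $B$ is a pareto basis can be decided in time $K(f(B))^{\alpha+\varepsilon}L^{O(1)}$.*
3. *Let $Q=2$. Let $v^1,\dots,v^N$ be the distinct objective vectors of pareto bases, ordered by increasing first component, and let $u^i=(v_1^{i+1},v_2^i)$. All these vectors, with one basis each, can be found in time $\big(1+\sum_{i<N}K(u^i)^{\alpha+\varepsilon}\big)L^{O(1)}$.*

**Proof:** For 1, truncate the budgets at $U$ and apply Lemma 6 to $z(c)=(c,b_2,\dots,b_Q)$. For 2, test the $Q$ vectors obtained by lowering one component of $f(B)$ by $1$.

For 3, the greedy algorithm gives the lexicographic optima $v^1$ and $v^N$. Given $v^i\ne v^N$, minimizing $w_1$ subject to $w_2\le v^i_2-1$ yields $v_1^{i+1}$. Minimizing $w_2$ subject to $w_1\le v_1^{i+1}$ then yields a basis with vector $v^{i+1}$. In both applications of 1 the argument of $K$ is at most $u^i$. □

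The third bound does not improve on the two-phase method [22] for every instance, because a single ranking may serve many of the points $u^i$. We leave open whether an exponent below $1$ is possible for all linear matroids, and whether $3/4$ can be lowered for graphs. The last example gives a benchmark for the second question.

**Example 2** Let $a_1,\dots,a_p$ and $t$ be a SUBSET SUM instance. Take a path of length $p$ and replace its $i$-th edge by two parallel edges with weights $(a_i,0)$ and $(0,a_i)$. This graph has $2^p$ spanning trees. The vector $(t,\sum_ia_i-t)$ is feasible exactly if some subset has sum $t$. An exponent below $1/2$ in Theorem 1 would therefore improve on the $2^{p/2}$ bound of [18] for SUBSET SUM.
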